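\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{Root-$n$ Corrections for Measurement Error of Unknown Distribution\\ in Analytic Estimating Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeated measurements of an error-prone covariate may be biased, incomplete, and differently distributed. In this setting, regression calibration and simulation extrapolation are asymptotically normal, but around limits which generally differ from the parameter of interest. We construct a correction which is root-$n$ consistent and asymptotically normal around the true parameter, with a consistent sandwich variance estimator. It uses two measurements, whose errors have fixed size and unknown distribution. For bounded covariates and errors, it applies to every regular estimating function that is real analytic in the covariate, with no condition on any characteristic function. Analyticity is necessary: for the mean of any other continuous function, some arbitrarily small bounded error rules out every polynomial rate. We also treat unbounded errors and, for entire estimating functions of moderate growth, light-tailed covariates, including the normal case.
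\end{abstract}

\section{Introduction}

An analysis which treats a mismeasured covariate as exact will usually estimate the wrong quantity. Two popular remedies are regression calibration \citep{CS90} and simulation extrapolation (SIMEX) \citep{CS94}. Spicker, Wallace and Yi \citep{SWY} extended both to repeated measurements which can be biased, additive or multiplicative, and partly missing. Their main results (Theorems 2 and 3 of that paper) give asymptotic normality around limits $\Theta_{\rm RC}$ and $\Theta_{\rm SIMEX}$. As they point out, these need not equal the true value $\Theta_0$. When they do not, the coverage of the resulting confidence regions tends to zero.

We work in the same measurement error model and obtain asymptotic normality around $\Theta_0$. The correction estimates the joint distribution of the true covariate and the error-free variables by one ridge regression, and then solves the original estimating equation under that distribution. The deconvolution problem involved can be severely ill-posed. Our main technical result is that, when the covariate and error are bounded, it is nevertheless Lipschitz stable for every real analytic integrand. This leads to the parametric rate (Theorem~\ref{thm:main}), and no larger class of continuous integrands permits that rate (Theorem~\ref{thm:lower}).

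The Framingham analysis in \citep{SWY} illustrates the type of problem we have in mind. Heart disease is regressed on blood pressure and cholesterol, each measured at several visits, with distributions that change between visits. These quantities have bounded physiological ranges, and the logistic score is analytic, but little is known about the shape of the errors.

\section{Methodology}

Let $X\in\R^p$ be the true covariate, and let $S=(Y,Z)$ collect the outcome and the error-free covariates. The parameter $\Theta_0\in\R^d$ solves $E[\Psi(S,X;\Theta_0)]=0$. It need not come from a correctly specified regression model. Individuals $i=1,\dots,n$ are independent and identically distributed (iid).

\subsection{Measurement Error Background}

In the generalized model of \citep{SWY}, each proxy takes one of the forms
\begin{equation}\label{eq:model}
X_j^*=\eta_{0j}+\eta_{1j}\circ X+U_j
\qquad\text{or}\qquad
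X_j^*=\eta_{0j}+\eta_{1j}\circ X\circ V_j .
\end{equation}
Here $\circ$ is the componentwise product, $E[U_j]=0$, $E[V_j]=\mathbf 1$, and the entries of $\eta_{1j}$ are nonzero. The error vectors are independent of one another and of $(S,X)$. The pattern of missing proxies is independent of all these variables. Quotients, logarithms and exponentials of vectors are also taken componentwise.

\subsection{Approximately Consistent Corrections}

Regression calibration evaluates $\Psi$ at a linear predictor of $X$. SIMEX adds further noise and extrapolates the estimates back to the error-free case. The nonparametric SIMEX \citep{NPSIMEX} dispenses with normal errors, but its consistency requires an extrapolant of known parametric form and, with replicates, a symmetric error. Evdokimov and Zeleneev \citep{EZ} obtain root-$n$ inference on $\Theta_0$ for general smooth moment conditions. They require the error scale to shrink as $o(n^{-1/(2K+2)})$ for a fixed integer $K$.

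\subsection{Consistent Corrections}

For errors of fixed size and unknown distribution, root-$n$ estimators exist in particular models, such as polynomial \citep{HNIP} and logistic \citep{HW} regression, and for moments of $X$ \citep{AE}. General methods \citep{Li,Sch} rest on Kotlarski's identity \citep{Kot}. The closest result to ours is that of Schennach \citep{Sch}, who proves root-$n$ normality in general nonlinear models. Her theory requires a proxy whose characteristic function has no real zeros. It also requires integrability conditions which balance the decay of characteristic functions against the Fourier transforms of the moment functions. The first requirement already fails for the standard compactly supported distributions \citep{DHM}. Zeros can be tolerated for identification \citep{EW}, for confidence bands for the density of $X$ \citep{KSU}, and for density estimation with a known error distribution \citep{BG}, but those results do not give a parametric rate for $\Theta_0$.

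For bounded variables and analytic $\Psi$, we remove both requirements. To our knowledge this has not been done before. Our result does not contain Schennach's, which permits less regular functions when the characteristic functions are well behaved.

\section{A Consistent Correction in the Generalized Model}

\subsection{Data Structure and Assumptions}

Choose two proxies, and let $D$ indicate that both are observed, with $\Pr(D=1)>0$. Write $\eta$ for their intercepts and slopes, and put
\[
W=(X_1^*-\eta_{01})/\eta_{11},\qquad T=(X_2^*-\eta_{02})/\eta_{12}.
\]
For now the first proxy is additive and the second is of either type. Section~\ref{sec:ext} covers two multiplicative proxies, and proxies of unknown type. The only consequence of \eqref{eq:model} used in this section is
\begin{equation}\label{eq:core}
W=X+U,\qquad U\perp(S,X),\qquad E[T\mid S,X,U]=X .
\end{equation}

Let $\G$ be a separable reproducing kernel Hilbert space of real measurable functions of $s$ which contains the constants. Denote its feature map by $\varphi$, so that $a(s)=\langle a,\varphi(s)\rangle$. We regard a function $f(s,x)$ as a $\G$-valued function of $x$, complexifying $\G$ when needed. Often $\G$ is finite dimensional, and Supplementary Appendix B constructs it from $\Psi$ in general. We assume one of two settings, each with its own class of \emph{admissible} functions.

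\begin{itemize}
\item[(B)] \emph{Bounded covariates.} $X$ lies in a known compact box $K$ with nonempty interior, and the characteristic function of $U$ satisfies
\begin{equation}\label{eq:logint}
\int_{\R^p}\frac{\log|\phi_U(t)|}{(1+|t|)^{p+1}}\,dt>-\infty .
\end{equation}
A function $f:K\to\G$ is admissible if it extends holomorphically to some complex neighborhood of $K$, however small.
\item[(L)] \emph{Light tails.} For known $1\le q_0<q$, we have $E[\exp(|X|^q)+\exp(|W|^q)]<\infty$. Here $K=\R^p$, and $f:K\to\G$ is admissible if it has an entire extension with $\|f(z)\|\le C\exp(|z|^{q_0})$.
\end{itemize}

Condition \eqref{eq:logint} holds for \emph{every} bounded error and, when $p=1$, for every error bounded on one side (Supplementary Appendix B). It also holds whenever $|\phi_U|$ is bounded below by a negative power of $1+|t|$, as for Laplace errors. Normal variables satisfy (L) with any $q\in(1,2)$. Neither setting requires densities, symmetry, or zero-free characteristic functions.

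In (B), put $w(x)=1$, and let $\Pi$ be the image of the measure $(1+|t|)^{-3p-3}dt$ under $t\mapsto\ii t$. In (L), fix $q_0<q_1<q_2<q$, and put $\rho=q_1/(q_1-1)$, $w(x)=\exp(-2|x|^{q_2})$, and $\Pi(dz)=\exp(-|z|^\rho)dz$ on $\C^p$. Let $\F$ be the closure of the $\G$-valued polynomials in the Sobolev norm
\[
\|f\|^2=\sum_{|\alpha|\le p}\int_K\|\partial^\alpha f(x)\|_\G^2\,w(x)\,dx .
\]
Our regularity conditions are as follows.
\begin{itemize}
\item[(R1)] $W$, $T$ and $\|\varphi(S)\|$ have finite fourth moments. There is an estimator with $\wh\eta-\eta=n^{-1}\sum_i\xi_i+o_p(n^{-1/2})$, where $\xi_i$ is a mean-zero, square integrable function of the $i$-th observation. There are estimates $\wh\xi_i$ with $n^{-1}\sum_i|\wh\xi_i-\xi_i|^2=o_p(1)$.
\item[(R2)] The parameter set is compact, $\Theta_0$ is interior, and it is the only zero of $E[\Psi(S,X;\Theta)]$. The map $\Theta\mapsto\Psi_\Theta=\Psi(\cdot,\cdot;\Theta)\in\F^d$ is continuously differentiable, and $\A=E[\partial\Psi(S,X;\Theta_0)/\partial\Theta^\top]$ is nonsingular.
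\end{itemize}
For unbiased proxies, $\eta$ is known and $\xi_i=0$. Under the identification conditions of \citep{SWY}, the slopes are ratios of covariances and the intercepts follow from the means, so the delta method supplies $\xi_i$ and $\wh\xi_i$.

\subsection{Parameter Identification}

Define $\nu_0(f)=E[f(S,X)]$. By the Sobolev inequality, $\|f(x)\|\le C\|f\|$ in (B), and $\|f(x)\|\le C\|f\|\exp\{(1+|x|)^{q_2}\}$ in (L). Hence $\nu_0$ belongs to the dual space $\F^*$. For $\nu\in\F^*$ and $z\in\C^p$, with $z\cdot x=\sum_l z_lx_l$, define
\begin{equation}\label{eq:ell}
(\ell_i\nu)(z)=D_i\,e^{z\cdot W_i}\Big(\nu\{(x-T_i)e^{z\cdot x}\},\ \ a\mapsto\nu\{(a-a(S_i))e^{z\cdot x}\}\Big).
\end{equation}
The first entry lies in $\C^p$, and the second is a complex-valued linear functional of $a\in\G$. We view $\ell_i\nu$ as an element of the vector-valued space $L^2(\Pi)$, with its real inner product. The first entry is the linear form of Kotlarski's identity found by Kato, Sasaki and Ura \citep{KSU}. The second is the identification formula of \citep{Sch}, with its denominator cleared.

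The operator $\ell_i=\ell_i(\eta)$ depends on $\eta$ through $W_i$ and $T_i$. Put $L=E[\ell_i]$, $\dot L=E[\partial\ell_i/\partial\eta^\top]$, and $\wh L=n^{-1}\sum_i\ell_i(\wh\eta)$. The next three lemmas assume \eqref{eq:core}, (R1), and either (B) or (L).

\begin{lemma}\label{lem:ee}
We have $L\nu_0=0$. In operator norm,
\[
\sqrt n(\wh L-L)=n^{-1/2}\sum_{i=1}^n(\ell_i-L+\dot L\xi_i)+o_p(1),
\]
and this sequence converges in distribution. \textbf{Proof:} Given in Supplementary Appendix A.
\end{lemma}

Let $\N=\{\Delta\in\F^*:\Delta(1)=0\}$. The following inequality is the central step of the paper.

\begin{lemma}\label{lem:stab}
Every admissible $f$ belongs to $\F$, and there is a finite $C_f$ such that
\[
|\Delta(f)|\le C_f\|L\Delta\|\qquad\text{for all }\Delta\in\N .
\]
\textbf{Proof:} Given in Supplementary Appendix A.
\end{lemma}

Since polynomials are admissible and dense, $\nu_0$ is the only solution of $L\nu=0$ with $\nu(1)=1$. By the Riesz representation theorem, there is also a unique $g_f$ in the closure of $L\N$ with
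\begin{equation}\label{eq:rep}
\Delta(f)=\langle g_f,L\Delta\rangle\qquad(\Delta\in\N).
\end{equation}
Range conditions of this kind are the familiar route to root-$n$ estimation in inverse problems \citep{vdV,CFR}, and they are usually assumed. Lemma~\ref{lem:stab} shows that here the condition holds automatically.

\subsection{The Corrected Estimator}

We define
\begin{equation}\label{eq:est}
\wh\nu=\mathop{\rm argmin}_{\nu\in\F^*:\ \nu(1)=1}\big\{n\|\wh L\nu\|^2+\|\nu\|^2\big\},
\qquad
\wh\Theta\in\mathop{\rm argmin}_\Theta|\wh\nu(\Psi_\Theta)| .
\end{equation}
After identifying $\F^*$ with $\F$, $\wh\nu$ is a multiple of $(I+n\wh L^*\wh L)^{-1}1$. No bandwidth or extrapolant has to be selected.

\begin{lemma}\label{lem:lin}
We have $\|\wh\nu-\nu_0\|=o_p(1)$. For every admissible $f$,
\[
\sqrt n\{\wh\nu(f)-\nu_0(f)\}=n^{-1/2}\sum_{i=1}^n\chi_i(f)+o_p(1),
\qquad
\chi_i(f)=-\langle g_f,(\ell_i+\dot L\xi_i)\nu_0\rangle ,
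\]
where the $\chi_i(f)$ are iid with mean zero and finite variance. \textbf{Proof:} Given in Supplementary Appendix A.
\end{lemma}

For variance estimation, let $\wh g_f$ minimize $\|f-\wh L^*g\|_\N^2+n^{-1/2}\|g\|^2$, where $\|\cdot\|_\N$ is the norm as a linear functional on $\N$. Define $\wh\chi_i(f)$ by substituting $\wh g_f$, $\ell_i(\wh\eta)$, $n^{-1}\sum_j\partial\ell_j(\wh\eta)/\partial\eta^\top$, $\wh\xi_i$ and $\wh\nu$ into $\chi_i(f)$. Vector-valued $f$ are treated componentwise.

\begin{theorem}[Asymptotic Normality Around the True Parameter]\label{thm:main}
Assume \eqref{eq:core}, (R1), (R2), and either (B) or (L), and let the components of $\Psi_{\Theta_0}$ be admissible. Then, as $n\to\infty$ with the error distributions fixed,
\[
\sqrt n(\wh\Theta-\Theta_0)\stackrel{d}{\longrightarrow}N\big(0,\A^{-1}\B\A^{-\top}\big),
\qquad \B=\var\{\chi_i(\Psi_{\Theta_0})\}.
\]
The matrices $\A$ and $\B$ are consistently estimated by $\wh\A=\wh\nu(\partial\Psi_{\wh\Theta}/\partial\Theta^\top)$ and $\wh\B=n^{-1}\sum_i\wh\chi_i(\Psi_{\wh\Theta})\wh\chi_i(\Psi_{\wh\Theta})^\top$. \textbf{Proof:} Given in Supplementary Appendix A.
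\end{theorem}

\subsection{Necessity of Analyticity}

Theorem~\ref{thm:main} asks more of $\Psi$ than the results of \citep{SWY} do. This cannot be avoided if the limit is to be centered at $\Theta_0$, even for $\Psi=f(x)-\Theta$ and a known error distribution.

\begin{theorem}[Failure of Polynomial Rates]\label{thm:lower}
Let $K$ be a compact box with nonempty interior, $f:K\to\R$ be continuous, and $\Theta_0=E[f(X)]$. Each individual has $k$ replicates $X+U_j$, with iid errors independent of $X$. Fix $k\geq1$ and $\delta>0$.
\begin{itemize}
\item[(a)] Suppose $f$ has no holomorphic extension to a neighborhood of $K$. Then there is a symmetric error distribution on $[-\delta,\delta]^p$ with the following property. For any estimators $\widetilde\Theta_n$, which may use the error distribution, there is a distribution of $X$ on $K$ under which $n^\gamma(\widetilde\Theta_n-\Theta_0)$ is unbounded in probability for every $\gamma>0$.
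\item[(b)] If $f$ has no entire extension, then $N(0,\delta^2I)$ errors have the same property.
\end{itemize}
\textbf{Proof:} Given in Supplementary Appendix A.
\end{theorem}

Together, Theorems~\ref{thm:main} and \ref{thm:lower}(a) show that, for continuous $f$, the mean $E[f(X)]$ is root-$n$ estimable under all bounded errors if and only if $f$ is real analytic on $K$. This characterization was suggested by Ehrenpreis's theorem \citep{Ehr} that the real analytic functions form the common range of convolutions with compactly supported kernels. The kernel there is known, whereas ours must be learned from the data. Part (b) explains why (L) involves entire functions. It is a counterpart, for rates, of Stefanski's result on unbiased estimation under normal errors \citep{Ste}; see also \citep{BC}.

\section{Regression Examples}

Suppose that $S$ and $X$ are bounded and that \eqref{eq:logint} holds. By Supplementary Appendix B, the smoothness requirements of Theorem~\ref{thm:main} are met whenever $\Psi$ is real analytic near the compact range of $(s,x,\Theta)$. Examples are the ordinary logistic, probit and complementary log-log scores, least squares with an analytic mean function, and regression with the Cauchy loss. Terms such as $\log x$ or $x/(\Theta+x)$ are allowed when $K$ avoids their singularities.

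Setting (L) includes all three simulation designs of \citep{SWY}, where covariates and errors have normal or lighter tails. There, $\G$ can be spanned by $1$, $y$, $z$ and $yz$, since $Z$ is binary or absent. The linear and gamma log-linear scores are exponential polynomials in $x$, so they are admissible with any $q_0>1$. For logistic regression we use reweighting, as in \citep{HW}. With $v=(1,x^\top)^\top$, the function $\Psi=v\{ye^{-\Theta^\top v/2}-(1-y)e^{\Theta^\top v/2}\}$ is unbiased and admissible.

\section{Extensions to Other Error Structures}\label{sec:ext}

Suppose now that both proxies are multiplicative, with $X$, $V_1$ and $V_2$ confined to compact subsets of $(0,\infty)^p$. Put $X^\dagger=\log X+E[\log V_2]$. Then $X=\kappa_0\circ e^{X^\dagger}$, where $\kappa_0=E[T]/E[e^{X^\dagger}]$. Let $K$ be a known box containing $X^\dagger$; any box containing $\log T$ will do.

We compute $\wh\nu$ as in setting (B), using $(\log W,\log T)$ in place of $(W,T)$. Set $\wh\kappa=\overline T/\wh\nu(e^x)$, where $\overline T$ averages the $T_i(\wh\eta)$ with $D_i=1$. With $\Psi^\dagger_{\Theta,\kappa}(s,x)=\Psi(s,\kappa\circ e^x;\Theta)$, let $\wh\Theta$ minimize $|\wh\nu(\Psi^\dagger_{\Theta,\wh\kappa})|$.

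\begin{theorem}[Two Multiplicative Proxies]\label{thm:mult}
Assume (R1) and (R2), with the differentiability in (R2) required of $(\Theta,\kappa)\mapsto\Psi^\dagger_{\Theta,\kappa}$ for $\kappa$ near $\kappa_0$. If $\Psi^\dagger_{\Theta_0,\kappa_0}$ is admissible, then $\sqrt n(\wh\Theta-\Theta_0)$ has a mean-zero normal limit, with a consistently estimable sandwich covariance. \textbf{Proof:} Given in Supplementary Appendix A.
\end{theorem}

The methods of \citep{SWY} do not ask the analyst to specify the type of each proxy. This convenience can be retained when each $X_l^2$ is related to the error-free variables.

\begin{lemma}\label{lem:type}
Assume \eqref{eq:model} and (R1). Suppose that $\cov\{X_l^2,a_l(S)\}\ne0$ for given bounded functions $a_l$, $l=1,\dots,p$. Classify the first proxy as additive if, among individuals with $D_i=1$ and using $\wh\eta$, the sample covariance of $W_l(W_l-T_l)$ and $a_l(S)$ is at most $n^{-1/4}$ in absolute value for every $l$. Classify the second proxy symmetrically. Both classifications are correct with probability tending to one. \textbf{Proof:} Given in Supplementary Appendix A.
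\end{lemma}

Selecting the estimator by this rule therefore leaves the conclusions of Theorems~\ref{thm:main} and \ref{thm:mult} unchanged.

\section{Discussion}

Two measurements from the generalized error model suffice for root-$n$ inference on the true parameter in a broad class of estimating equations. The errors need not be small, normal, symmetric, or identically distributed. For means of bounded covariates under arbitrary bounded errors, analyticity marks the exact boundary of what is possible.

Several limitations remain. Our limits hold at each fixed distribution, and we do not claim uniformity over error distributions. The asymptotic variance may be large when the error is large or when $\Psi$ has a singularity near $K$. We use one pair of proxies and make no claim of efficiency. When neither proxy is additive, we require positive bounded variables. Finally, we have not studied finite-sample performance, and the approximately consistent methods may have smaller mean squared error in small samples.

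\appendix
\section{Supplementary Appendix A}

The letter $C$ denotes a constant which may change between occurrences. Our tools from complex analysis are classical; see \citep{Koo} for logarithmic integrals, and \citep[Chapter 16]{Hor} for the method of rescaling plurisubharmonic functions. We use the Poisson inequality: if $h$ is holomorphic for $\re\tau>0$, continuous up to the boundary, and of polynomial growth, then
\begin{equation}\label{eq:poisson}
\log|h(1)|\le\int_\R\frac{\log|h(\ii y)|}{\pi(1+y^2)}\,dy .
\end{equation}
We also need a version of the classical minimum modulus argument.

\begin{lemma}\label{lem:min}
Let $\Omega\subset\C$ be bounded, open and convex, let $\tau_0\in\Omega$, and let $\Gamma\subset\Omega$ be compact. There is a constant $c$ such that, for all holomorphic $h,m$ on $\Omega$ with $|m|\le1$ and $\mu=|m(\tau_0)|>0$,
\begin{itemize}
\item[(a)] $\sup_\Gamma|h|\le(2/\mu)^c\sup_\Omega|mh|$;
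\item[(b)] $\sup_\Gamma|h|\le(2/\mu)^c\{|h(\tau_0)|+\sup_\Omega|mh'-m'h|\}$.
\end{itemize}
\end{lemma}

\begin{proof}
First let $\Omega$ be the unit disc and $\tau_0=0$. Take $0<r_0<r_1<r_2<1$ with $\Gamma\subset\{|\tau|\le r_0\}$. Let $b_1,\dots,b_N$ be the zeros of $m$ in $|\tau|\le r_2$, with multiplicity. Jensen's formula gives $N\le C\log(1/\mu)$. Put $B(\tau)=\prod_j(1-\tau/b_j)$. On the unit circle $|B|\ge(1/r_2-1)^N$, so $|m/B|\le C^N$ in the disc. The function $m/B$ has no zeros in $|\tau|\le r_2$ and has modulus $\mu$ at $0$. Harnack's inequality, applied to $\log(C^N/|m/B|)$, gives $|m/B|\ge\mu^C$ on $|\tau|\le r_1$.

On the ray of angle $\vartheta$ we have $|1-\tau/b_j|\ge|\sin(\vartheta-\arg b_j)|$. On the circle of radius $r$ we have $|1-\tau/b_j|\ge|r-|b_j||$. Average the logarithms of these bounds over $\vartheta$ and over $r\in(r_0,r_1)$, respectively. This yields a ray and a circle on which $|B|\ge e^{-CN}$. Hence $|m|\ge\mu^C$ on this circle and on a radius joining it to $0$.

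Part (a) follows from the maximum principle. For (b), integrate $(h/m)'=(mh'-m'h)/m^2$ along the radius and the circle, use $|h|\le|h/m|$, and apply the maximum principle. For general $\Omega$, compose with a Riemann map. Its derivative is bounded on $|\tau|\le r_1$, which contains the paths of integration.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ee}]
The Taylor series of $ae^{z\cdot x}$ converges in $\F$, locally uniformly in $z$. For $\nu\in\F^*$ we may therefore define the entire functions
\[
F(z)=\nu(e^{z\cdot x}),\quad F_a(z)=\nu(ae^{z\cdot x}),\quad M(z)=E[e^{z\cdot X}],\quad M_a(z)=E[a(S)e^{z\cdot X}].
\]
With $M_U(z)=E[e^{z\cdot U}]$, equation \eqref{eq:core} gives, on the support of $\Pi$,
\begin{equation}\label{eq:L}
\begin{gathered}
(L\nu)(z)=\Pr(D=1)\,M_U(z)\big(G(z),\ a\mapsto G_a(z)\big),\\
G=M\nabla F-F\nabla M,\qquad G_a=MF_a-M_aF .
\end{gathered}
\end{equation}
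At $\nu=\nu_0$ we have $F=M$ and $F_a=M_a$, so $L\nu_0=0$.

Let $c(z)=\|e^{z\cdot x}\|+\sum_l\|x_le^{z\cdot x}\|$. By \eqref{eq:ell}, the operator $\ell_i$ is the image, under a fixed bounded linear map, of
\[
\Phi_i(z)=D_i\,c(z)\,e^{z\cdot W_i}\,(1,T_i,\varphi(S_i)),
\]
regarded as an element of a separable vector-valued space $L^2(\Pi)$. In (B), $c(\ii t)\le C(1+|t|)^p$. In (L), $c(z)\le C\exp\{C|z|^{q_2/(q_2-1)}\}$, and $q_2/(q_2-1)<\rho$. By dominated convergence, $\Phi_i$ is continuously differentiable in $\eta$. Near the true $\eta$, the norms of $\Phi_i$ and its derivative are at most
\[
C(1+|W_i|)(1+|T_i|+\|\varphi(S_i)\|)
\]
in (B). In (L), Young's inequality gives the same bound with an extra factor $\exp(C|W_i|^{q_1})$. Both envelopes are square integrable. A first-order expansion in $\wh\eta$, followed by the law of large numbers and the central limit theorem in Hilbert space, proves the result.
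\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
By homogeneity it suffices to bound $|\Delta(f)|$ over $\Delta\in\N$ with $\|L\Delta\|\le1$. We use the notation of \eqref{eq:L} with $\nu=\Delta$ and $\|a\|\le1$, noting that $F(0)=0$. \emph{All constants below are independent of $\Delta$ and $a$.} A bound containing $o(|z|)$ means that, for each $\epsilon>0$, it holds for all $z$ with $C_\epsilon+\epsilon|z|$ in that place.

Consider first setting (B). For $v\in\R^p$, let $H(v)=\max_{x\in K}v\cdot x$, and let $H_X(v)\le H(v)$ be the same maximum over the support of $X$. The definitions give
\begin{equation}\label{eq:apriori}
|F|+|\nabla F|+|F_a|\le C\|\Delta\|(1+|z|)^pe^{H(\re z)},
\qquad
|M|+|\nabla M|+|M_a|\le Ce^{H_X(\re z)} .
\end{equation}
Since $\|\Delta\|$ is not controlled, the first bound will be used only qualitatively. Our aim is to prove
\begin{equation}\label{eq:goal}
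\log|F_a(z)|\le H(\re z)+o(|z|)\qquad(z\in\C^p).
\end{equation}

\emph{Step 1: removing the error distribution.} Let $Q$ be $G_a$ or a component of $G$. We claim that
\begin{equation}\label{eq:step1}
\log|Q(z)|\le(H+H_X)(\re z)+o(|z|).
\end{equation}
Put $\lambda(t)=-\log|\Pr(D=1)\phi_U(t)|+\tfrac12(3p+3)\log(1+|t|)\ge0$. By \eqref{eq:L} and \eqref{eq:logint},
\[
\int|Q(\ii t)|^2e^{-2\lambda(t)}dt\le1,\qquad\int\lambda(t)(1+|t|)^{-p-1}dt<\infty .
\]
For $z'=\sigma+\ii t$, the function $\tau\mapsto Q(\tau\sigma+\ii t)e^{-\tau(H+H_X)(\sigma)}$ has polynomial growth in the right half-plane, by \eqref{eq:apriori}. With $y$ standard Cauchy, \eqref{eq:poisson} gives
\[
\log|Q(z')|\le(H+H_X)(\sigma)+E\log|Q(\ii t+\ii y\sigma)| .
\]
Fix $z$ and $\epsilon\in(0,1)$, and put $R=1+|z|$. Let $z'$ be uniform on the ball of radius $\epsilon R$ about $z$, independently of $y$, and put $\upsilon=\im z'+y\re z'$. The sub-mean value inequality yields
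\[
\log|Q(z)|\le(H+H_X)(\re z)+C\epsilon R+E\log|Q(\ii\upsilon)| .
\]
Given $y$, the vector $\upsilon/\sqrt{1+y^2}$ is a $p$-dimensional orthogonal projection of $z'$. It has norm at most $2R$ and density at most $C(\epsilon R)^{-p}$. The density of $\upsilon$ at $t$ is therefore at most
\[
C(\epsilon R)^{-p}\int_{\sqrt{1+y^2}\ge|t|/(2R)}(1+y^2)^{-1-p/2}dy\le\frac{C_\epsilon R}{(R+|t|)^{p+1}}\le C_\epsilon .
\]
By Jensen's inequality,
\[
E\log|Q(\ii\upsilon)|\le\tfrac12\log E\big[|Q(\ii\upsilon)|^2e^{-2\lambda(\upsilon)}\big]+E\lambda(\upsilon)
\le C_\epsilon+C_\epsilon R\int\frac{\lambda(t)\,dt}{(R+|t|)^{p+1}} .
\]
The last integral tends to zero as $R\to\infty$. Since $\epsilon$ is arbitrary, \eqref{eq:step1} follows.

\emph{Step 2: the bound \eqref{eq:goal} holds on $e^{\ii\vartheta}\R^p$ for each fixed $|\vartheta|<\pi/2$.} For $v\in\R^p$, define functions of $\tau\in\C$ by
\[
(m,h,h_a)(\tau)=e^{-\tau H_X(v)}(M,F,F_a)(\tau v).
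\]
Put $\tau_0=\cos\vartheta$ and $\Lambda=H(v)-H_X(v)\in[0,C|v|]$. We have $|m|\le1$ for $\re\tau\ge0$. For each $\epsilon>0$, compactness bounds $\Pr(|X-x|<\epsilon)$ away from zero over $x$ in the support of $X$. Taking $x$ to maximize $v\cdot x$ shows that $-\log m(\tau)\le o(|v|)$, uniformly over $\tau\in[0,1]$.

By \eqref{eq:step1}, uniformly on bounded subsets of $\re\tau\ge0$,
\[
|mh'-m'h|=\big|e^{-2\tau H_X(v)}\,v\cdot G(\tau v)\big|\le\exp\{\Lambda\re\tau+o(|v|)\}.
\]
Since $h(0)=0$, integrating $(h/m)'$ over $[0,\tau_0]$ gives $\log|h(\tau_0)|\le\Lambda\tau_0+o(|v|)$. For $0<2\epsilon<\tau_0$ and $j=1,2$, let
\[
\Omega_j=\{\tau:|\re\tau-\tau_0|<j\epsilon,\ |\im\tau|<1+j\}.
\]
Lemma~\ref{lem:min}(b), with $\Omega=\Omega_2$ and $\Gamma=\overline{\Omega}_1$, shows that $\log|h|\le\Lambda(\tau_0+2\epsilon)+o(|v|)$ on $\Omega_1$. The same bound then holds on $\Omega_1$ for the logarithm of the modulus of
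\[
mh_a=e^{-2\tau H_X(v)}G_a(\tau v)+e^{-\tau H_X(v)}M_a(\tau v)h .
\]
Lemma~\ref{lem:min}(a), with $\Omega=\Omega_1$ and $\Gamma=\{e^{\ii\vartheta}\}$, now gives
\[
\log|F_a(e^{\ii\vartheta}v)|\le\tau_0H(v)+C\epsilon|v|+o(|v|).
\]
This proves the claim, because $\epsilon$ is arbitrary.

\emph{Step 3: extension to $\C^p$.} If \eqref{eq:goal} fails, there are $\epsilon>0$ and functions $F^{(j)}$, each of the form $F_a$, with
\[
N_j=\max_z|F^{(j)}(z)|e^{-H(\re z)-\epsilon|z|}\longrightarrow\infty .
\]
By \eqref{eq:apriori}, the maximum is attained at some $z_j$. If a subsequence of $z_j$ were bounded, Montel's theorem would give a nonzero entire limit of $F^{(j)}/N_j$. By Step 2 that limit would vanish on $\R^p$, which is impossible. Thus $R_j=|z_j|\to\infty$, and we may assume that $z_j/R_j\to z_*=\sigma_*+\ii t_*$, with $|z_*|=1$. Define
\[
u_j(z)=R_j^{-1}\log\{|F^{(j)}(R_jz)|/N_j\},\qquad u(z)=\limsup_{j\to\infty,\ z'\to z}u_j(z').
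\]
The function $u$ is the decreasing limit of the upper semicontinuous regularizations of $\sup_{j\ge j_0}u_j$, so it is plurisubharmonic. Both $u_j$ and $u$ are at most $H(\re z)+\epsilon|z|$, and
\begin{equation}\label{eq:touch}
u(z_*)=H(\sigma_*)+\epsilon .
\end{equation}

We next show that $u(z_0)\le H(\re z_0)$ whenever $z_0=e^{\ii\vartheta}v_0$, with $v_0$ real and $|\vartheta|<\pi/2$. Take $J\ge2$ and real vectors $v,v'$ with $|v-v_0|,|v'|\le J^{-2}$. Consider the subharmonic function $\tau\mapsto u_j(e^{\ii\vartheta}(v+\tau v'))$ on the upper half-disc of radius $J$. By Step 2, on the diameter it is at most $H(\re z_0)+C/J+o(1)$ as $j\to\infty$, uniformly in $v,v'$. On the arc it is at most $C$, and the arc has harmonic measure $O(1/J)$ from $\tau=\ii$. Its value at $\ii$ is therefore at most $H(\re z_0)+C/J+o(1)$. The points $e^{\ii\vartheta}(v+\ii v')$ fill a neighborhood of $z_0$, so letting $J\to\infty$ proves the assertion.

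For real $t$, the assertion applies at almost every point of the circle $\{(\ii+re^{\ii\beta})t:0\le\beta<2\pi\}$. The sub-mean value inequality, with $r\downarrow0$, gives $u(\ii t)\le0$.

Finally, take $b>H(\sigma_*)+\epsilon|\sigma_*|$, and consider $u(\tau\sigma_*+\ii t_*)-b\re\tau$ on the right half-plane. This subharmonic function grows at most linearly. It is nonpositive on the imaginary axis and bounded above on the positive real axis. By the Phragm\'en--Lindel\"of principle it is bounded above in both quadrants, and hence nonpositive on the half-plane. Taking $\tau=1$ and letting $b$ decrease gives $u(z_*)\le H(\sigma_*)+\epsilon|\sigma_*|$. By \eqref{eq:touch}, $|\sigma_*|=1$, so $z_*$ is real. The assertion with $\vartheta=0$ then contradicts \eqref{eq:touch}. This proves \eqref{eq:goal}.

\emph{Step 4: analytic integrands.} Write $K=\prod_lK_l$, and let $\Gamma_l\subset\C$ be the curve at distance $\gamma$ from $K_l$. For small $\gamma>0$, Cauchy's formula gives
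\[
f(x)=(2\pi\ii)^{-p}\int_{\Gamma_1\times\dots\times\Gamma_p}f(\zeta)\prod_l(\zeta_l-x_l)^{-1}d\zeta .
\]
For each such $\zeta$, convexity provides unit complex numbers $\omega_l$ with $\re\{\omega_l(\zeta_l-x_l)\}\ge\gamma$ on $K_l$. With $z=(r_1\omega_1,\dots,r_p\omega_p)$,
\[
\prod_l(\zeta_l-x_l)^{-1}=\Big(\prod_l\omega_l\Big)\int_{[0,\infty)^p}e^{-z\cdot\zeta}e^{z\cdot x}dr,
\qquad H(\re z)-\re(z\cdot\zeta)\le-\gamma|z| .
\]
Both integrals converge in the complexification of $\F$, so $f\in\F$. Apply $\Delta$ under the integrals, and use \eqref{eq:goal} with $a$ proportional to the real and imaginary parts of $f(\zeta)$. We obtain
\[
|\Delta(f)|\le C\sup_\zeta\|f(\zeta)\|\int_{[0,\infty)^p}e^{-\gamma|r|/2}dr<\infty,
\]
which completes setting (B).

\emph{Setting (L).} Call an entire function \emph{controlled} if it is bounded by $C\exp(C|z|^\rho)$. The tail assumption and Young's inequality show that $M$, $M_a$ and $M_U$ are controlled. So are $M_UG$ and $M_UG_a$, by \eqref{eq:L} and the sub-mean value inequality on unit balls.

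For given $z$, restrict these functions to $\{2\tau z:|\tau|<1\}$. We apply Lemma~\ref{lem:min} with $\tau_0=0$, $\Gamma=\{1/2\}$, and $m$ equal to the restriction of $M_U$ or $M$ divided by its supremum. Since $M_U(0)=M(0)=1$, we have $1/\mu\le C\exp(C|z|^\rho)$. Part (a) shows that $G$ and $G_a$ are controlled. Part (b) then shows that $F$ is controlled. Part (a), applied to $MF_a=G_a+M_aF$, shows that $F_a$ is controlled.

Write $f=\sum_\alpha f_\alpha x^\alpha$ and $N=|\alpha|$. Cauchy's estimates, together with $1-1/\rho=1/q_1$, give
\[
\|f_\alpha\|\le C^{N+1}N^{-N/q_0},\qquad|\Delta(ax^\alpha)|=|\partial^\alpha F_a(0)|\le C^{N+1}N^{N/q_1}.
\]
Direct integration gives $\|ax^\alpha\|\le C^{N+1}N^{N/q_2}$. Because $q_0<q_1<q_2$, the series for $f$ converges in $\F$, and $\sum_\alpha|\Delta(f_\alpha x^\alpha)|\le C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Call a random sequence in a Hilbert space \emph{weakly null} if its norm is $O_p(1)$ and its inner product with each fixed vector is $o_p(1)$. Its inner product with any tight sequence is then also $o_p(1)$, as one sees by covering a compact set with finitely many small balls.

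Put $\wh\Delta=\wh\nu-\nu_0\in\N$, $B_n=\sqrt n(\wh L-L)$, $e_n=B_n\nu_0$ and $r_n=\sqrt n\wh L\wh\nu$. By Lemma~\ref{lem:ee}, $e_n$ is tight, as is $B_n^*g$ for each fixed $g$, and
\begin{equation}\label{eq:decomp}
r_n=e_n+\sqrt nL\wh\Delta+B_n\wh\Delta .
\end{equation}
Comparing $\wh\nu$ with $\nu_0$ in \eqref{eq:est} gives $\|r_n\|^2+\|\wh\nu\|^2\le\|e_n\|^2+\|\nu_0\|^2=O_p(1)$. Hence $\|L\wh\Delta\|=O_p(n^{-1/2})$. By Lemma~\ref{lem:stab} and the density of polynomials, $\wh\Delta$ is weakly null. Consequently $B_n\wh\Delta$ is weakly null as well.

The first-order condition for \eqref{eq:est} is
\begin{equation}\label{eq:foc}
\langle r_n,\wh L\Delta\rangle=-n^{-1/2}\langle\wh\nu,\Delta\rangle\qquad(\Delta\in\N).
\end{equation}
Thus $\langle r_n,L\Delta\rangle=o_p(1)$ for each fixed $\Delta\in\N$. If $P$ is the orthogonal projection onto the closure of $L\N$, it follows that $Pr_n$ is weakly null. Pairing \eqref{eq:decomp} with $g_f=Pg_f$, and using \eqref{eq:rep}, gives
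\[
\sqrt n\,\wh\Delta(f)=-\langle g_f,e_n\rangle+o_p(1).
\]
Lemma~\ref{lem:ee} turns this into the stated expansion. The envelopes in its proof give the finite variance.

For norm convergence, take $\Delta=\wh\Delta$ in \eqref{eq:foc} to obtain $\|\wh\Delta\|^2=-\langle r_n,r_n-e_n\rangle+o_p(1)$. By \eqref{eq:decomp}, $b_n=(I-P)(r_n-e_n)=(I-P)B_n\wh\Delta$ is weakly null. Moreover,
\[
\langle r_n,r_n-e_n\rangle=\|Pr_n\|^2+\|b_n\|^2+\langle b_n-Pr_n,e_n\rangle .
\]
The last term is $o_p(1)$ and the others are nonnegative, so $\|\wh\Delta\|=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:lin} and (R2), $\wh\nu(\Psi_\Theta)$ and its derivative converge uniformly in $\Theta$ to their population values. Hence $\wh\Theta$ and $\wh\A$ are consistent. With probability tending to one, $\wh\Theta$ is an interior minimizer with nonsingular Jacobian, so $\wh\nu(\Psi_{\wh\Theta})=0$. A first-order expansion and Lemma~\ref{lem:lin} give
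\[
\sqrt n(\wh\Theta-\Theta_0)=-\A^{-1}n^{-1/2}\sum_i\chi_i(\Psi_{\Theta_0})+o_p(1),
\]
and the central limit theorem applies.

Let $f$ and $\wh f$ be corresponding components of $\Psi_{\Theta_0}$ and $\Psi_{\wh\Theta}$, and write $\wh g=\wh g_{\wh f}$. By \eqref{eq:rep}, $\|\wh f-\wh L^*g_f\|_\N=O_p(n^{-1/2})$. Comparing the criterion at $\wh g$ and at $g_f$ gives
\[
\|\wh g\|^2\le\|g_f\|^2+o_p(1),\qquad\|\wh f-\wh L^*\wh g\|_\N=o_p(1).
\]
It follows that $\langle\wh g-g_f,L\Delta\rangle=o_p(1)$ for each $\Delta\in\N$, and by approximation that $\langle\wh g-g_f,g_f\rangle=o_p(1)$. With the norm bound, this yields $\|\wh g-g_f\|=o_p(1)$. Combining this with $\|\wh\nu-\nu_0\|=o_p(1)$, (R1), and the envelopes from Lemma~\ref{lem:ee}, we obtain $n^{-1}\sum_i|\wh\chi_i(\wh f)-\chi_i(f)|^2=o_p(1)$. The law of large numbers then shows that $\wh\B$ is consistent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
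Rescale the coordinates so that $K=[-1,1]^p$; this changes only constants. Let $\varrho$ be the product arcsine distribution, let $P_\alpha$ be the product Chebyshev polynomials, and put $c_\alpha=\int fP_\alpha\,d\varrho$. Suppose that $|c_\alpha|\le C\exp(-\epsilon\max_l\alpha_l)$ for some $\epsilon>0$. Then the Chebyshev series of $f$ converges on a product of Bernstein ellipses and extends $f$ holomorphically. If such a bound holds for every $\epsilon$, the extension is entire.

For a Borel set $A$, put $g_A(x)=\Pr\{(x+U_1,\dots,x+U_k)\in A\}$. Jackson's theorem \citep[Chapter 4]{Che} implies that, for $1\le r\le N/2$, any $g\in C^r[-1,1]$ is within $(\pi/N)^r\|g^{(r)}\|_\infty$ of a polynomial of degree less than $N$, in the supremum norm. If $N=\alpha_l$ is the largest entry of $\alpha$, orthogonality in coordinate $l$ therefore gives
\begin{equation}\label{eq:jackson}
\Big|\int g_AP_\alpha\,d\varrho\Big|\le(\pi/N)^r\|\partial_l^rg_A\|_\infty .
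\end{equation}
We shall find multi-indices $\alpha(j)$, with largest entries $N_j$ strictly increasing, and numbers $d_j\to0$, such that
\begin{equation}\label{eq:design}
\sup_A\Big|\int g_AP_{\alpha(j)}\,d\varrho\Big|\le d_j,\qquad s_j:=2^{-j}|c_{\alpha(j)}|\ge d_j^{\,o(1)} .
\end{equation}

For (a), let $\beta_j=\beta2^{-j}$ with $0<\beta\le1/2$. Since the coefficients do not decay geometrically, we can choose $\alpha(j)$ with $\beta_jN_j\ge j^2$ and $|c_{\alpha(j)}|\ge\exp(-\beta_jN_j/j)$. Put $r_j=\lceil\beta_jN_j\rceil\le N_j/2$ and $b_j=e\pi k/N_j$. Let the error have iid coordinates, each a sum of independent uniform variables, with $r_j$ of them on $[-b_j,b_j]$ for every $j$. Each coordinate is bounded by $\sum_jr_jb_j\le2e\pi k\beta$, which is as small as required for small $\beta$.

The density of a coordinate is smooth. Its derivative of order $r\le r_j$ has $L^1$ norm at most $b_j^{-r}$, as follows by differentiating $r$ of the uniform factors once each. Leibniz's rule gives $\|\partial_l^{r_j}g_A\|_\infty\le(k/b_j)^{r_j}$. By \eqref{eq:jackson}, the first part of \eqref{eq:design} holds with $d_j=e^{-r_j}$. The second holds because $s_j\ge2^{-j}e^{-r_j/j}$ and $r_j\ge j^2$.

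For (b), choose $\alpha(j)$ with $N_j\ge2$ and $|c_{\alpha(j)}|\ge e^{-CN_j}$. The $L^2$ norms of the Hermite polynomials give $\|\partial_l^rg_A\|_\infty\le C^r\sqrt{r!}$. Taking $r=\lfloor N_j/2\rfloor$ in \eqref{eq:jackson} gives \eqref{eq:design}, with $d_j=(C/\sqrt{N_j})^r$.

In either case, let $\varsigma_j$ be independent uniform signs, and give $X$ the probability density $1+\sum_j\varsigma_j2^{-j}P_{\alpha(j)}$ with respect to $\varrho$. Changing $\varsigma_j$ moves $\Theta_0$ by $2s_j$, and moves the distribution of one individual's data by at most $d_j$ in total variation. With $n_j=\lfloor1/(2d_j)\rfloor$ individuals, the total variation distance is at most $1/2$. The two-point testing bound gives
\[
E_\varsigma\big[\Pr\nolimits_\varsigma(|\widetilde\Theta_{n_j}-\Theta_0|\ge s_j)\big]\ge1/4 .
\]
By the reverse Fatou lemma, for some fixed sequence of signs the limit superior of these probabilities is at least $1/4$. By \eqref{eq:design}, $n_j^\gamma s_j\to\infty$ for every $\gamma>0$.
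\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
The variables $(X^\dagger,\log W,\log T)$ satisfy \eqref{eq:core} with the bounded error $\log V_1-E[\log V_2]$. Its mean need not vanish, as \eqref{eq:core} does not require this. Near the true $\eta$, the logarithms are defined and have bounded continuous derivatives in $\eta$. The proofs of Lemmas~\ref{lem:ee}--\ref{lem:lin} therefore apply.

Let $\iota_i$ be the influence function of $\overline T$, including the contribution of $\wh\eta$. Since $e^x$ is admissible, $\wh\kappa$ has influence function $\{\iota_i-\kappa_0\circ\chi_i(e^x)\}/E[e^{X^\dagger}]$. Expanding in $(\Theta,\kappa)$, as in the proof of Theorem~\ref{thm:main}, shows that $\wh\Theta$ has influence function
\[
-\A^{-1}\left[\chi_i(\Psi^\dagger_{\Theta_0,\kappa_0})+\nu_0\Big(\frac{\partial\Psi^\dagger_{\Theta_0,\kappa_0}}{\partial\kappa^\top}\Big)\frac{\iota_i-\kappa_0\circ\chi_i(e^x)}{E[e^{X^\dagger}]}\right],
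\]
where $\nu_0$ now denotes the distribution of $(S,X^\dagger)$. The argument for $\wh\B$ shows that the plug-in version is consistent in empirical mean square.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
The conditional mean $E[W_l(W_l-T_l)\mid S,X]$ is constant for an additive proxy, and equals $X_l^2\var(V_{1l})$ for a multiplicative one. In the first case all the population covariances vanish. In the second at least one is nonzero, unless $V_1=\mathbf 1$, in which case the proxy is also additive. By (R1), the sample covariances have error $O_p(n^{-1/2})$, which proves the result.
\end{proof}

\section{Supplementary Appendix B}

\emph{Verification of \eqref{eq:logint}.} Suppose that $|U|\le b$, and let $v$ be a unit vector. The function $h(\tau)=E[e^{\tau(v\cdot U-b)}]$ is bounded on the right half-plane, and $h(1)\ge e^{-2b}$. By \eqref{eq:poisson},
\[
\int_\R\frac{-\log|\phi_U(yv)|}{1+y^2}\,dy\le2\pi b .
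\]
Integrating over $v$, and using $y^{p-1}(1+y)^{-p-1}\le(1+y^2)^{-1}$ for $y\ge0$, gives \eqref{eq:logint}. When $p=1$, the argument needs only one of $U$ and $-U$ to be bounded above, since $h(1)>0$.

\emph{Construction of $\G$ in setting (B).} Let $\Omega\subset\C^{p+d}$ be a bounded open set containing the product of $K$ and the parameter set. Suppose that $\Psi(s,\cdot\,;\cdot)$ is bounded and holomorphic on $\Omega$ for each $s$, with $E[\sup_\Omega|\Psi(S,\cdot\,;\cdot)|^4]<\infty$. For a small enough $\Omega$, this holds whenever $S$ has compact range and $\Psi$ is jointly real analytic. Take $\G$ to have the kernel
\[
1+\re\int_\Omega\Psi(s,\zeta)^\top\overline{\Psi(s',\zeta)}\,d\zeta ,
\]
where $d\zeta$ is Lebesgue measure. Then $E\|\varphi(S)\|^4<\infty$.

Let $A^2(\Omega)$ be the Bergman space. The space $\G$ is the image of $\R\oplus A^2(\Omega)^d$ under the bounded real-linear map $(c,h)\mapsto c+\re\langle\Psi(s,\cdot),h\rangle$. At a real point $\zeta=(x,\Theta)$, each component of $\Psi(\cdot,\zeta)$ is the image of the Bergman kernel at $\zeta$, placed in the corresponding coordinate. That kernel is a real analytic, Hilbert space valued function of $\zeta$. Hence $\Psi_\Theta$ is admissible, and is continuously differentiable in $\Theta$ as an element of $\F^d$.

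\begin{thebibliography}{99}\small
\bibitem{AE} F. Arga\~naraz and J. C. Escanciano. Debiased machine learning for unobserved heterogeneity: high-dimensional panels and measurement error models. arXiv:2507.13788.
\bibitem{BG} D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49:615--649, 2021.
\bibitem{BC} C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15:69--98, 2009.
\bibitem{CFR} M. Carrasco, J.-P. Florens and E. Renault. Linear inverse problems in structural econometrics. In \emph{Handbook of Econometrics}, vol. 6B. Elsevier, 2007.
\bibitem{CS90} R. J. Carroll and L. A. Stefanski. Approximate quasi-likelihood estimation in models with surrogate predictors. \emph{J. Amer. Statist. Assoc.} 85:652--663, 1990.
\bibitem{Che} E. W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.
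\bibitem{CS94} J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89:1314--1328, 1994.
\bibitem{DHM} A. Delaigle, P. Hall and A. Meister. On deconvolution with repeated measurements. \emph{Ann. Statist.} 36:665--685, 2008.
\bibitem{Ehr} L. Ehrenpreis. Solution of some problems of division. IV. \emph{Amer. J. Math.} 82:522--588, 1960.
\bibitem{EW} K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. \emph{Econometric Theory} 28:925--932, 2012.
\bibitem{EZ} K. S. Evdokimov and A. Zeleneev. Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.
\bibitem{HNIP} J. A. Hausman, W. K. Newey, H. Ichimura and J. L. Powell. Identification and estimation of polynomial errors-in-variables models. \emph{J. Econometrics} 50:273--295, 1991.
\bibitem{Hor} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.
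\bibitem{HW} Y. Huang and C. Y. Wang. Consistent functional methods for logistic regression with errors in covariates. \emph{J. Amer. Statist. Assoc.} 96:1469--1482, 2001.
\bibitem{KSU} K. Kato, Y. Sasaki and T. Ura. Inference based on Kotlarski's identity. arXiv:1808.09375.
\bibitem{Koo} P. Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{Kot} I. Kotlarski. On characterizing the gamma and the normal distribution. \emph{Pacific J. Math.} 20:69--76, 1967.
\bibitem{Li} T. Li. Robust and consistent estimation of nonlinear errors-in-variables models. \emph{J. Econometrics} 110:1--26, 2002.
\bibitem{Sch} S. M. Schennach. Estimation of nonlinear models with measurement error. \emph{Econometrica} 72:33--75, 2004.
\bibitem{SWY} D. Spicker, M. P. Wallace and G. Y. Yi. Generalizations to corrections for the effects of measurement error in approximately consistent methodologies. arXiv:2106.07401.
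\bibitem{NPSIMEX} D. Spicker, M. P. Wallace and G. Y. Yi. Nonparametric simulation extrapolation for measurement error models. arXiv:2111.02863.
\bibitem{Ste} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18:4335--4358, 1989.
\bibitem{vdV} A. W. van der Vaart. On differentiable functionals. \emph{Ann. Statist.} 19:178--204, 1991.
\end{thebibliography}

\end{document}
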